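# A Short Proof of Ergodicity for Multiple Response Linear Automata

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Economides' theorem concerns multiple response linear automata with positive adaptation rates, in a stationary environment where every response has positive probability. It states that, if the mean adaptation rate is the same for all actions, the action probabilities converge in distribution to a limit with an explicit mean, whatever their initial values. In this correspondence, we give a short, self-contained proof. We run two copies of the automaton together and show that a suitable power of the overlap of their probability vectors moves, in expectation, at least a fixed fraction of the way to 1 at every step. This yields convergence in distribution at a geometric rate. The condition on the mean adaptation rates is used only to compute the mean.**

## I. Introduction

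A learning automaton improves its choices by trial and error. When its adaptation rates are constant and failures are penalized, its action probabilities keep fluctuating. The natural question is then whether their distribution settles down and forgets the starting point.

Bush and Mosteller [1] developed linear models of learning, and Karlin [8] analyzed their two-action versions. Lamperti and Suppes [9] treated learning models through the chains with complete connections of Doeblin and Fortet [2]. Norman [11] proved general convergence theorems for distance diminishing models, using the operator ergodic theorem of Ionescu Tulcea and Marinescu [6]. Oommen and Thathachar [12] studied automata whose mean action probabilities evolve as the state probabilities of an ergodic Markov chain. Economides [4] introduced the Q-model Multiple Response Linear (Q-MRL) algorithm, and his main result [4, Theorem 2] gives its ergodicity and its limiting mean. His proof computes the mean coordinate by coordinate. For convergence in distribution, he appeals to nonabsorption and the distance diminishing property, referring to [10].

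Coupling offers another route. Kapica and Ślęczka [7] let two copies of a random iteration use the same map as often as possible, and control their last disagreement through a sequence of stopping times. Hairer and Mattingly [5, Theorem 2.5] give the shortest general argument that we know. It requires a gradient estimate for nearby states and a separate estimate showing that distant states can be brought close in sufficiently many steps. The two are combined through a truncated metric and Kantorovich duality. Eberle and Majka [3] obtain contraction by designing a concave function of the distance to suit the chain.

In this correspondence, we prove Economides' theorem from a single one-step inequality, valid for all pairs of states. It needs no operator theory, stopping times, duality, or division into near and distant states. The coupling is the classical maximal one, and both it and the Cauchy argument that follows it appear in [7]. The idea of modifying the distance is that of [3], [5]. The cancellation that gives the mean is Economides', written here in vector form. Our contribution is the choice of a power of the overlap. With this power, the gain when the copies agree compensates for the probability that they disagree.

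## II. Multiple Response Linear Automata

Consider $m\ge 2$ actions $a_1,\dots,a_m$, and let $\Delta$ be the set of probability vectors in $\mathbb{R}^m$, with the norm $\|\mathbf{x}\|=\sum_i|x_i|$. The state of the automaton at time $n$ is a vector $\mathbf{P}(n)\in\Delta$, and it selects $a_i$ with probability $P_i(n)$. Given this action, and independently of the past, the environment returns reward response $r=1,\dots,R$ with probability $d_i^r$, or penalty response $p=1,\dots,P$ with probability $c_i^p$.

Let $\mathbf{e}_i$ be the $i$th unit vector, let $\mathbf{1}=(1,\dots,1)$, and let

$$\mathbf{u}_i=\frac{\mathbf{1}-\mathbf{e}_i}{m-1}$$

be the uniform distribution on the actions other than $a_i$. After action $a_i$, the *Q-MRL algorithm* makes the update

$$\mathbf{P}(n+1)=(1-\lambda)\mathbf{P}(n)+\lambda\mathbf{v},\tag{1}$$

where

$$(\lambda,\mathbf{v})=\begin{cases}(\theta\alpha_i^r,\ \mathbf{e}_i)&\text{on reward response } r,\\[2pt](\theta\beta_i^p,\ \mathbf{u}_i)&\text{on penalty response } p.\end{cases}$$

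As in [4], we assume throughout that $R,P\ge1$ and

$$0<\theta\le1,\qquad \alpha_i^r,\ \beta_i^p,\ d_i^r,\ c_i^p\in(0,1),\qquad \sum_{r=1}^R d_i^r+\sum_{p=1}^P c_i^p=1.$$

The ordering of the rates imposed in [4] will not be needed. Since (1) is a convex combination, $\{\mathbf{P}(n)\}$ is a time-homogeneous Markov chain on $\Delta$. We now turn to its long-run behavior.

## III. Norms of Behavior

In this section, we define ergodicity, show that two copies of the automaton can be made to approach each other, and deduce Economides' theorem.

*Definition 1:* The automaton is *ergodic* if $\mathbf{P}(n)$ converges in distribution to a random vector $\mathbf{P}^*$ whose law is the same for every initial distribution.

*Definition 2:* The automaton is *ergodic in the mean* if $E[\mathbf{P}(n+1)]=\mathbf{Q}^TE[\mathbf{P}(n)]$ for all $n$, where $\mathbf{Q}$ is a fixed irreducible aperiodic stochastic matrix.

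The *overlap* of $\mathbf{x},\mathbf{y}\in\Delta$ is

$$w=\sum_{i=1}^m\min(x_i,y_i)=1-\tfrac12\|\mathbf{x}-\mathbf{y}\|.$$

Let $\epsilon$ be the smallest of the step sizes $\theta\alpha_i^r$ and $\theta\beta_i^p$, and put

$$\eta=\left(\frac{\epsilon}{m-1}\right)^{1/\epsilon}\min_{i\ne j}d_i^1c_j^1.$$

Both $\epsilon$ and $\eta$ lie in $(0,1)$. We shall twice use the inequality between the geometric and arithmetic means, in the form

$$t^s\le st+1-s\qquad(0\le t\le1,\ \ 0<s<1).\tag{2}$$

**Theorem 1:** Under the assumptions of Section II, two copies $\mathbf{P}(n)$ and $\tilde{\mathbf{P}}(n)$ of the Q-MRL automaton, with arbitrary initial distributions, can be run jointly so that

$$E\|\mathbf{P}(n)-\tilde{\mathbf{P}}(n)\|\le2(1-\epsilon\eta)^n\qquad\forall n\ge0.$$

*Proof:* Start the copies independently. When their states are $\mathbf{x}$ and $\mathbf{y}$, with overlap $w$, make the next step as follows.

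- *Agreement.* For each $i$, with probability $\min(x_i,y_i)$, both select $a_i$ and receive the same response.
- *Disagreement.* With the remaining probability $1-w$, they select actions independently from the distributions $(\mathbf{x}-\mathbf{y})^+/(1-w)$ and $(\mathbf{y}-\mathbf{x})^+/(1-w)$, and receive independent responses. Here $^+$ denotes the coordinatewise positive part.

Given the joint past, the copies select $a_i$ with probabilities $x_i$ and $y_i$, so each is a Q-MRL automaton. Let $w'$ be the overlap after the step, and put

$$z=w^{1/\epsilon},\qquad z'=(w')^{1/\epsilon}.$$

On agreement, both copies use the same $(\lambda,\mathbf{v})$ in (1). Hence, by (2),

$$w'=(1-\lambda)w+\lambda\ \ge\ (1-\epsilon)w+\epsilon\ \ge\ w^{1-\epsilon}.$$

Agreement has probability $w$, so it contributes at least $w\cdot w^{(1-\epsilon)/\epsilon}=z$ to the expectation of $z'$.

On disagreement, the two distributions have disjoint supports, so the copies select actions $a_i$ and $a_j$ with $i\ne j$. With probability $d_i^1c_j^1$, the first receives reward response 1 and the second receives penalty response 1. Both new vectors then have $i$th coordinate at least $\epsilon/(m-1)$, and so $w'\ge\epsilon/(m-1)$. Thus disagreement contributes at least $(1-w)\eta$.

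By (2) again, $1-w=1-z^\epsilon\ge\epsilon(1-z)$. Adding the two contributions, we obtain

$$E[z'\mid\mathbf{x},\mathbf{y}]\ \ge\ z+\epsilon\eta(1-z).\tag{3}$$

Therefore the expectation of $1-z$ after $n$ steps is at most $(1-\epsilon\eta)^n$. The theorem follows, since $\|\mathbf{x}-\mathbf{y}\|=2(1-w)\le2(1-z)$. □

The next theorem contains [4, Theorem 2]. Write

$$b_i=\sum_{p=1}^P\beta_i^pc_i^p\in(0,1).$$

**Theorem 2:** Under the assumptions of Section II, the Q-MRL automaton is ergodic. If, in addition, there is a constant $\kappa$ such that

$$\sum_{r=1}^R\alpha_i^rd_i^r+\sum_{p=1}^P\beta_i^pc_i^p=\kappa\qquad\forall i,\tag{4}$$

then it is also ergodic in the mean and, for every initial distribution,

$$\lim_{n\to\infty}E[P_i(n)]=E[P_i^*]=\frac{1/b_i}{\sum_{j=1}^m1/b_j}\qquad\forall i.\tag{5}$$

*Proof:* Let $f:\Delta\to\mathbb{R}$ have Lipschitz constant $L$. Apply Theorem 1 with $\tilde{\mathbf{P}}(0)$ distributed as $\mathbf{P}(k)$. This gives

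$$\big|E[f(\mathbf{P}(n))]-E[f(\mathbf{P}(n+k))]\big|\le2L(1-\epsilon\eta)^n\qquad\forall n,k\ge0,\tag{6}$$

so $E[f(\mathbf{P}(n))]$ converges. Since $\Delta$ is compact, some subsequence of $\mathbf{P}(n)$ converges in distribution, say to $\mathbf{P}^*$. Hence $E[f(\mathbf{P}(n))]\to E[f(\mathbf{P}^*)]$ for every Lipschitz $f$, which is convergence in distribution of the whole sequence. By Theorem 1, any other initial distribution gives the same limits. This proves ergodicity.

Now assume (4). Given action $a_i$, the mean of $\lambda$ is $\theta\kappa$, and the mean of $\lambda\mathbf{v}$ is $\theta[(\kappa-b_i)\mathbf{e}_i+b_i\mathbf{u}_i]$. Since $\sum_ix_i(\mathbf{e}_i-\mathbf{x})=\mathbf{0}$, the update (1) gives

$$\begin{aligned}E[\mathbf{P}(n+1)-\mathbf{P}(n)\mid\mathbf{P}(n)=\mathbf{x}]&=\theta\sum_{i=1}^mx_i\big[\kappa(\mathbf{e}_i-\mathbf{x})+b_i(\mathbf{u}_i-\mathbf{e}_i)\big]\\&=\theta\sum_{i=1}^mx_ib_i(\mathbf{u}_i-\mathbf{e}_i).\end{aligned}\tag{7}$$

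Thus $E[\mathbf{P}(n+1)]=\mathbf{Q}^TE[\mathbf{P}(n)]$, where row $i$ of $\mathbf{Q}$ is the strictly positive probability vector $(1-\theta b_i)\mathbf{e}_i+\theta b_i\mathbf{u}_i$. This proves ergodicity in the mean.

Finally, the first part shows that $E[P_i(n)]$ tends to $\pi_i=E[P_i^*]$. Taking expectations in (7) and letting $n\to\infty$, we get $\sum_i\pi_ib_i(\mathbf{u}_i-\mathbf{e}_i)=\mathbf{0}$. Because $(m-1)(\mathbf{u}_i-\mathbf{e}_i)=\mathbf{1}-m\mathbf{e}_i$, this reads

$$m\pi_ib_i=\sum_{j=1}^m\pi_jb_j\qquad\forall i.$$

So $\pi_i$ is proportional to $1/b_i$, and $\sum_i\pi_i=1$ gives (5). □

Two further facts follow without condition (4). First, letting $k\to\infty$ in (6) gives the geometric rate

$$\big|E[f(\mathbf{P}(n))]-E[f(\mathbf{P}^*)]\big|\le2L(1-\epsilon\eta)^n.$$

Second, the law of $\mathbf{P}^*$ is the unique stationary distribution. Indeed, for continuous $f$, the function $Tf(\mathbf{x})=E[f(\mathbf{P}(1))\mid\mathbf{P}(0)=\mathbf{x}]$ is continuous, so $E[f(\mathbf{P}(n+1))]=E[Tf(\mathbf{P}(n))]$ passes to the limit and gives stationarity. Starting the automaton from any stationary distribution then gives uniqueness.

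For $R=P=1$ with all rates equal, condition (4) holds automatically. Theorem 2 then recovers the familiar behavior of the $L_{R-P}$ automaton [10], whose limiting mean action probabilities are inversely proportional to the penalty probabilities.

## IV. Conclusion

In this correspondence, we derived Economides' theorem from the one-step inequality (3) and the identity (7). The conclusion of [4] asks how the rates should be chosen to satisfy (4). When the rates and response probabilities are positive, no such tuning is needed for convergence in distribution. This is to be expected from Norman's theory [11], and the proof above shows it directly. The constant $\epsilon\eta$ was chosen for brevity and is very small when the step sizes are small. It would be interesting to find an equally short argument that gives a sharp rate.
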